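# Slot Identifiability via a Single Density Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kori et al. showed that a Gaussian mixture prior over concatenated slots is identifiable up to an affine map when the decoder is piecewise affine and weakly injective. Their argument rests on three imported theorems. We give a two-paragraph proof that needs none of them and assumes less. It pulls the data distribution back to slot space, continues one density identity analytically, and integrates it. The wording of the original theorem also says that the affine map acts on every slot in the same way, which the original proof does not address. We show that this can fail for every number of slots $K\ge2$, and we prove it for generic priors when $K\ge3$.

## 1 Introduction

An object-centric model describes an image by $K$ vectors called *slots* [8]. To interpret the slots, one needs to know how far they are determined by the distribution of the images. For unrestricted nonlinear decoders they are not determined [12]. The main theorem of Kori et al. [1, Theorem 2] gives a positive answer when the prior is a Gaussian mixture model (GMM) and the decoder is piecewise affine and weakly injective.

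That proof works in image space and quotes three theorems of Kivva et al. [2]. They say that almost every image is a generic point of the decoder, that two competing decoders are invertible on a common ball, and that a GMM is determined by its restriction to a ball. We show that generic points and the common ball can be dispensed with (Table 1).

**Table 1.** Routes to affine identifiability of the prior.

| Argument | Assumptions | Intermediate steps |
|---|---|---|
| [1], through [2] | Weak injectivity | Generic points, common ball of invertibility, local affine charts, local uniqueness of GMMs |
| [3] | Equal latent and image dimensions, invertible branches, distinctness and boundary conditions | Chamber decomposition, matching of components, boundary analysis |
| **This paper** | One decoder has unique preimages with positive probability | One density identity (Lemma 1) |

The theorem has two readings. Its proof in [1] produces an invertible affine map of the concatenated slot space that carries one prior to the other. We call this the *affine conclusion*. Its statement refers to a relation $\sim_s$, which literally requires a slot permutation combined with one affine map shared by all slots. We call this the *slot-wise conclusion*. The second does not follow from the stated hypotheses.

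**Contributions.** **(i)** We prove the affine conclusion in full, from first principles and under weaker hypotheses (Lemma 1 and Theorem 1, §4). These two statements are the entire replacement for the earlier proof. **(ii)** As a supplement, we derive the slot-wise conclusion for generic priors with $K\ge3$. For the injective leaky-ReLU decoders of [1], this gives $\sim_s$ exactly as defined there (Corollary 4). **(iii)** We give counterexamples to the unrestricted slot-wise conclusion (§5).

## 2 Related Work

**Identifiable Representation Learning.** The closest work is that of Kivva et al. [2]. Two ideas in our proof are theirs: continuing a mixture density analytically, and counting preimages by the total mass of the continuation. Wu [3] uses the same count on the chambers of a decoder. Our contribution is to pull back to slot space first, and to replace the generic ball by a level set of positive measure. One identity then gives the count and the equality of priors together.

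Wu also treats non-injective decoders, and Xu et al. [4] treat degenerate mixtures. Both need hypotheses that are absent from [1]. For two continuous injective decoders, our Proposition 2 is proved in [2, Appendix D]. The last step of our proof of it, that a contraction between isotropic laws is an isometry, appears in Courtade and Fathi [6].

**Object-Centric Learning.** Brady et al. [9] and Lachapelle et al. [10] separate slots by imposing structure on the decoder. Kori et al. [1] impose it on the prior, and their relation $\sim_s$ is reused in [11]. Our Proposition 3 separates slots by comparing component covariances. Such comparisons are used in [2, 5] to separate coordinates or blocks; ours exploits exchanges of two slots. Condition (G2) below is the trivial-symmetry condition of [3], applied to one slot.

## 3 Background

**Notation.** Slot space is $\mathbb R^{K\times d}\cong\mathbb R^m$, with one slot per row, and images lie in $\mathbb R^n$. A GMM is a finite mixture of Gaussians with positive definite covariances, so its density is positive and real analytic. We use one letter for a law and its density. We write $h_\sharp p$ for a pushforward and $p|_C$ for an unnormalised restriction. "Null" and "almost every" refer to Lebesgue measure unless another measure is named.

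A map is *piecewise affine* if its domain is partitioned into finitely many Borel *pieces*, on each of which it agrees with an affine map, called a *branch*. Continuity is not assumed. A *model* $(p,f)$ consists of a GMM $p$ on $\mathbb R^m$ and a piecewise affine decoder $f:\mathbb R^m\to\mathbb R^n$.

**Slot Priors.** Probabilistic slot attention assigns Gaussians $\gamma_{ik}=\mathcal N(\mu_{ik},\Sigma_{ik})$ on $\mathbb R^d$, for $k=1,\dots,K$, to each of $M$ data points. Choosing a data point and sampling its slots in random order gives the *slot prior* $p$, in which every slot has marginal $q$:

$$
p=\frac1{M\,K!}\sum_{i=1}^M\sum_{\pi\in S_K}\gamma_{i\pi(1)}\otimes\cdots\otimes\gamma_{i\pi(K)},
\qquad
q=\frac1{MK}\sum_{i,k}\gamma_{ik}.
$$

The case $M=1$ is the $K!$-component mixture of [1]. Products of Gaussians are Gaussian, so $p$ is a GMM. So is the law of $K$ independent draws from an aggregate posterior with arbitrary weights. Theorem 1 covers all of these, since it allows any GMM.

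**Analytic Functions.** The main proof uses one textbook fact about analytic functions.

**Fact 1.** *A real analytic function $u$ on $\mathbb R^m$ that vanishes on a non-null set vanishes everywhere.*

For $m=1$, the zeros of a nonzero analytic function are isolated. For $m>1$, Fubini's theorem and the case $m=1$ give a non-null set of $y\in\mathbb R^{m-1}$ with $u(y,\cdot)\equiv0$. Induction then applies to $u(\cdot,r)$ for each $r\in\mathbb R$.

The supplementary results also use the following classical theorem. The main proof does not.

**Fact 2** (Yakowitz and Spragins [7]). *A GMM, written with distinct components and positive weights, determines those components and weights up to order.*

## 4 Theory: Slot Identifiability Result

**Assumption 1** (Weak Injectivity). There is a Borel set $U\subseteq\mathbb R^n$ with $f_\sharp p(U)>0$, each point of which has at most one preimage under $f$.

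**Remark 1.** In [1, Assumption 8], $U$ is a ball, and there is a further condition on infinite fibres that we do not need. For continuous $f$, an open ball has positive probability as soon as it meets the range of $f$. Positive probability is implicit in [1]. Without it, $f(s)=|s|$ would qualify, although it cannot distinguish $\mathcal N(1,1)$ from $\frac12\mathcal N(1,1)+\frac12\mathcal N(-1,1)$.

**Definition 1** ($\sim_s$-Equivalence, after [1]). A *slot map* is a map $t\mapsto P(tH+c)$, where $P$ is a $K\times K$ permutation matrix, $H\in\mathbb R^{d\times d}$ is invertible, and $c\in\mathbb R^d$ is added to every row. Models $(p,f)$ and $(p',g)$ are $\sim_s$-equivalent if one slot map sends $g^{-1}(x)$ to $f^{-1}(x)$ for every image $x$.

### The Affine Conclusion

**Lemma 1** (One Branch Suffices). *Let $p,p'$ be GMMs on $\mathbb R^m$, let $C,D\subseteq\mathbb R^m$ be Borel, and let $\phi:D\to C$ be piecewise affine with $\phi_\sharp(p'|_D)=p|_C$. Then almost every $s\in C$ has exactly one preimage, and the branch $h$ used at that preimage is invertible and satisfies $h_\sharp p'=p$ on all of $\mathbb R^m$.*

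*Proof.* A non-invertible branch has null range. Remove these ranges from $C$, and their preimages from $D$. The hypothesis persists, and the remaining pieces $D_j$ have invertible branches $h_j$. Each $p_j=(h_j)_\sharp p'$ is a GMM. The preimages of $s$ are indexed by $J(s)=\{j:s\in h_j(D_j)\}$, and the hypothesis reads

$$
p(s)=\sum_{j\in J(s)}p_j(s)\qquad\text{for almost every }s\in C. \tag{1}
$$

Since $J(\cdot)$ takes finitely many values, almost every $s\in C$ lies in a non-null level set $\{J(\cdot)=J\}$. For such a value $J$, Fact 1 gives $p=\sum_{j\in J}p_j$ on all of $\mathbb R^m$. Integrating gives $1=|J|$. Hence $J=\{j\}$ and $p=p_j$. ∎

**Theorem 1** (Identifiable Slot Distribution). *Let $(p,f)$ and $(p',g)$ be models with the same data law $\nu=f_\sharp p=g_\sharp p'$, and let $(p,f)$ satisfy Assumption 1. Then $p=h_\sharp p'$ for an invertible affine map $h$ of $\mathbb R^{Kd}$.*

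*Moreover, there is a finite set $\mathcal H$ of such maps with the following property. For $\nu$-almost every $x\in U$, both $f^{-1}(x)$ and $g^{-1}(x)$ are single points, and $f^{-1}(x)=h(g^{-1}(x))$ for some $h\in\mathcal H$.*

*Proof.* Intersect the pieces of $f$ with $f^{-1}(U)$. Let $C$ be any non-null set so obtained, and let $A$ be its branch. The map $A$ is injective: otherwise, by Fubini's theorem, some line on which $A$ is constant would meet $C$ twice. Let $L$ be an affine left inverse of $A$, and put

$$
D=g^{-1}(A(C)),\qquad \phi=L\circ g:D\to C .
$$

For Borel $F\subseteq C$, the set $A(F)$ is Borel and $\phi^{-1}(F)=g^{-1}(A(F))$. Assumption 1 gives $f^{-1}(A(F))=F$. Therefore

$$
p'(\phi^{-1}(F))=\nu(A(F))=p(F), \tag{2}
$$

and Lemma 1 applies to $\phi$. Since $\phi^{-1}(s)=g^{-1}(f(s))$ for $s\in C$, it gives the claim for $\nu$-almost every $x\in A(C)$, with $h$ a branch of $\phi$. The finitely many sets $A(C)$ cover $U$ up to a $\nu$-null set. Let $\mathcal H$ consist of the branches obtained. It is nonempty because $\nu(U)>0$. ∎

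**Remark 2.** This completes the proof of the affine conclusion of [1, Theorem 2]. No injectivity was assumed of $g$, and the two mixtures were not assumed to have equally many components.

### The Slot-Wise Conclusion

Two further properties are needed for Definition 1. The map $h$ must not depend on $x$, and it must be a slot map.

**Proposition 2** (A Single Affine Map). *In Theorem 1, suppose that $f$ and $g$ are continuous and $f$ is injective. Then $g=f\circ h$ everywhere, for one invertible affine map $h$ with $h_\sharp p'=p$.*

*Proof sketch.* Appendix A has the full proof. After whitening both priors, every member of $\mathcal H$ is orthogonal. Then $f^{-1}\circ g$ is a contraction that preserves mean squared distance, so it is an isometry.

**Assumption 2** (Generic Slots). The slot prior $p$ satisfies:

- **(G1)** $\Sigma_{ik}-\Sigma_{jl}$ is invertible whenever $(i,k)\ne(j,l)$;
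- **(G2)** the identity is the only affine map of $\mathbb R^d$ that preserves $q$.

Both conditions hold for almost every choice of parameters, whether the covariances are full or diagonal (Appendix C).

**Proposition 3** (Affine Maps Respect Slots). *Let $K\ge3$, let $p,p'$ be slot priors with the same $M,K,d$, and let $p$ satisfy Assumption 2. Then every invertible affine map $h$ with $h_\sharp p'=p$ is a slot map, and all such maps share the same $H$ and $c$.*

*Proof sketch.* Appendix B has the full proof. Exchanging two slots changes a component's covariance in exactly those two slots. Hence $h$ maps pairs of slots to pairs of slots, and intersecting two pairs isolates one slot.

**Corollary 4** ($\sim_s$-Identifiability). *Under the hypotheses of Theorem 1 and Proposition 3, there are $H$ and $c$ such that:*

1. *the map $t\mapsto tH+c$ carries $p'$ to $p$, and carries the slot Gaussians of $p'$ to those of $p$ up to order;*
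2. *for $\nu$-almost every $x\in U$, we have $f^{-1}(x)=P_x\,(g^{-1}(x)H+c)$ for some permutation matrix $P_x$;*
3. *if $f$ and $g$ are continuous and $f$ is injective, the two models are $\sim_s$-equivalent.*

*Proof.* Apply Proposition 3 to the maps given by Theorem 1 and Proposition 2. For the first claim, note that slot permutations preserve $p$, and apply Fact 2 to the one-slot marginals. ∎

The third claim covers leaky-ReLU networks whose layers have full column rank, the class considered in [1, Appendix C].

## 5 Counterexamples

In each example, $f$ is the identity, $g$ is a piecewise affine involution, and $p'=g_\sharp p$ is again a slot prior. Both decoders are therefore bijective and both models have data law $p$, so the hypotheses of [1, Theorem 2] hold. A slot map carrying $p'$ to $p$ would make the marginals $q'$ and $q$ affinely equivalent. The first two examples rule this out using Fact 2.

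**Case Study: Two Slots.** Let $K=d=2$ and $M=1$, with slot Gaussians

$$
\mathcal N\big((0,0),I\big),\qquad \mathcal N\big((1,1),\operatorname{diag}(2,3)\big).
$$

Let $g$ exchange the second coordinates of the two slots. Then $p'$ has slot Gaussians

$$
\mathcal N\big((0,1),\operatorname{diag}(1,3)\big),\qquad \mathcal N\big((1,0),\operatorname{diag}(2,1)\big).
$$

The two covariances in $q$ differ by the definite matrix $\pm\operatorname{diag}(1,2)$. Those in $q'$ differ by the indefinite matrix $\pm\operatorname{diag}(1,-2)$. Congruence preserves definiteness, so $q$ and $q'$ are not affinely equivalent. Here $p$ satisfies Assumption 2, by the criterion in Appendix C. Thus $K\ge3$ cannot be weakened to $K\ge2$.

**Case Study: Equal Covariances.** Let $K\ge3$, $d=1$ and $M=2$, with all variances equal to one. Give the two data points the mean vectors $u$ and $v=u+\sqrt2\,e_K$, where $u_k=2k-K-1$. Let

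$$
g(s)=s-\tfrac2K\Big(\sum_k s_k\Big)\mathbf 1 .
$$

This reflection commutes with permutations, so $p'$ is the slot prior with unit variances and mean vectors $g(u)=u$ and $g(v)$. The entries of $g(v)$ are distinct and irrational. Hence $q'$ has $2K$ distinct components, whereas $q$ has $K+1$. Thus Assumption 2 cannot be omitted.

Definition 1 also fails for $M=1$. The same $g$ preserves the prior built from $u$ alone, and it is not a slot map.

**Case Study: Varying Slot Order.** Let $K\ge2$ and let $p$ be any slot prior. Let $g$ exchange the first two slots on $[-1,1]^{K\times d}$ and be the identity elsewhere. Then $p'=p$, but $f^{-1}\circ g$ is not affine. Under weak injectivity alone, the permutation $P_x$ in Corollary 4 must therefore be allowed to depend on $x$.

## 6 Discussion

Affine identifiability comes down to Equation (1). After analytic continuation, its left side has mass one and each term on its right side has mass one, so there is only one term. Separating the slots is a different matter, and it depends on the slot Gaussians being sufficiently different from one another.

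**Limitations & Future Work.** We do not prove the slot-wise conclusion under the original hypotheses alone, because §5 shows it to be false. Assumption 2 is sufficient, and we do not claim it is necessary. In particular, we leave open whether two affinely equivalent slot priors with $M=1$ and $K\ge3$ are always related by some slot map. As in [1], the results concern exact equality of data laws and do not cover decoders that are invariant under slot permutations.

## References

[1] A. Kori, F. Locatello, A. Santhirasekaram, F. Toni, B. Glocker and F. De Sousa Ribeiro. Identifiable object-centric representation learning via probabilistic slot attention. *NeurIPS*, 2024. arXiv:2406.07141.

[2] B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022. arXiv:2206.10044.

[3] P. Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.

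[4] D. Xu, S. Lachapelle and S. Magliacane. Identifiability of potentially degenerate Gaussian mixture models with piecewise affine mixing. *AISTATS*, 2026. arXiv:2604.13218.

[5] C. Balsells-Rodas, Z. Xiang, X. Sumba and Y. Li. End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315, 2026.

[6] T. A. Courtade and M. Fathi. Stability of the Poincaré–Korn inequality. arXiv:2405.01441, 2024.

[7] S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39:209–214, 1968.

[8] F. Locatello et al. Object-centric learning with slot attention. *NeurIPS*, 2020.

[9] J. Brady et al. Provably learning object-centric representations. arXiv:2305.14229, 2023.

[10] S. Lachapelle, D. Mahajan, I. Mitliagkas and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

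[11] A. Kori, F. Toni and B. Glocker. Identifiable object representations under spatial ambiguities. arXiv:2506.07806, 2025.

[12] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12:429–439, 1999.

## Appendix A. Injective Decoders: Proof of Proposition 2

Change coordinates affinely in each model so that $p$ and $p'$ have mean zero and covariance $I$. Apply Theorem 1 with $U=\mathbb R^n$. Every $h\in\mathcal H$ carries $p'$ to $p$, so it is linear and orthogonal.

The finitely many closed sets $Z_h=\{t:g(t)=f(h(t))\}$ cover almost all of $\mathbb R^m$, and hence all of it. Since $f$ is injective, $\phi=f^{-1}\circ g$ is defined everywhere and equals $h$ on $Z_h$. It is therefore continuous. Summing (2) over the sets $C$ gives $\phi_\sharp p'=p$.

On a given segment, two affine maps either coincide or agree in at most one point. Cut the segment at the finitely many such points arising from $\mathcal H$. By continuity and connectedness, $\phi$ agrees with a single $h$ on each subsegment. The triangle inequality then gives

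$$
\|\phi(t)-\phi(t')\|\le\|t-t'\|\qquad\text{for all }t,t'.
$$

For independent $t,t'\sim p'$, the squares of both sides have expectation $2m$. Equality therefore holds almost everywhere, and by continuity everywhere. Since $\phi(0)=0$, the map $\phi$ preserves inner products, so it is linear and orthogonal. Finally, $g=f\circ\phi$. ∎

## Appendix B. Slot Separation: Proof of Proposition 3

Let $T$ be the linear part of $h$, and let $V_k\subseteq\mathbb R^{Kd}$ be the coordinate subspace of slot $k$. By (G1), the $MK!$ components of $p$ are distinct. By Fact 2, the $MK!$ components of $p'$ are then distinct too, and $h$ maps them bijectively to those of $p$.

Fix $k\ne l$, and take two components of $p'$ that differ by exchanging slots $k$ and $l$. The difference $\Delta'$ of their covariances has range inside $V_k\oplus V_l$. Their images are distinct components of $p$, whose covariances differ by $\Delta=T\Delta'T^\top$. The range of $\Delta$ thus lies in the $2d$-dimensional space $T(V_k\oplus V_l)$.

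Distinct components of $p$ differ in at least two slots. By (G1), $\Delta$ is block diagonal, each diagonal block is zero or invertible, and at least two are invertible. Its range is therefore a sum of at least two slot subspaces. Comparing dimensions shows that $T(V_k\oplus V_l)$ is a sum of exactly two slot subspaces.

Since $K\ge3$, we can choose $r\notin\{k,l\}$. Then

$$
TV_k=T(V_k\oplus V_l)\cap T(V_k\oplus V_r)
$$

is a sum of slot subspaces and has dimension $d$. So $TV_k=V_{\sigma(k)}$ for a permutation $\sigma$. Equivalently, $h(t)_{\sigma(k)}=a_k(t_k)$ for invertible affine maps $a_k$ of $\mathbb R^d$.

Taking marginals gives $(a_k)_\sharp q'=q$ for every $k$. By (G2), at most one invertible affine map carries $q'$ to $q$. Hence all the $a_k$ equal one map $z\mapsto zH+c$, which does not depend on $h$. ∎

## Appendix C. Generic Slots: Sufficient Conditions

Write the means as columns, and put $w=\mu_{11}-\mu_{12}$ and $R=\Sigma_{11}\Sigma_{12}^{-1}$. We claim that (G2) holds whenever the numbers $\det\Sigma_{ik}$ are distinct and $w,Rw,\dots,R^{d-1}w$ is a basis of $\mathbb R^d$.

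Let an affine map with linear part $B$ preserve $q$. It preserves the covariance of $q$, so $|\det B|=1$. By Fact 2 it permutes the components of $q$. It preserves their covariance determinants, so it fixes each component. Hence $Bw=w$ and $B\Sigma_{1k}B^\top=\Sigma_{1k}$ for $k=1,2$, which gives $BR=RB$. Thus $B$ fixes every $R^jw$, so $B=I$. The map also fixes $\mu_{11}$, so it is the identity.

These two conditions and (G1) require finitely many rational functions of the parameters to be nonzero. None of these functions vanishes identically, even on diagonal covariances. For (G1) and the determinants, take distinct multiples of $I$. For the basis condition, take $w=\mathbf 1$ and $R$ diagonal with distinct entries, which gives a nonzero Vandermonde determinant. By Fact 1, applied to the numerators, Assumption 2 fails only on a null set of parameters. ∎
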